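\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[noadjust]{cite}

\newcommand{\DHF}{\mathsf{DHF}}
\newcommand{\SHF}{\mathsf{SHF}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\nm}[1]{\lVert #1\rVert_1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of Hierarchical Recovery\\ in Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Column replacement assembles a large measurement matrix from a hash family and a collection of small ingredient matrices.
Colbourn, Horsley, and Syrotiuk proved that arbitrary recovery algorithms for the ingredients can be combined to recover an almost sparse signal from the large matrix.
A short proof of their theorem is given, with the same hypotheses and the same error bounds.
The hash family reveals the $\ell_1$-norm of every sufficiently sparse vector, and each coordinate of a vector is half the difference of two such norms.
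Noise is then handled by the triangle inequality.
One clause of the original statement, that the sparse output reproduces the sample exactly, is false in general; it is obtained here in every case in which it can hold.
\end{abstract}

\section{Introduction}\label{sec:intro}

A signal with few significant coordinates can often be reconstructed from far fewer linear measurements than its dimension.
In \emph{compressive sensing} \cite{CandesTao}, a \emph{measurement matrix} $B$ is applied to an unknown \emph{signal} $\vc{x}\in\R^n$, and $\vc{x}$ is to be determined or approximated from the \emph{sample} $\vc{y}=B\vc{x}$.

For $T\subseteq\{1,\dots,n\}$, write $\vc{x}_{|T}$ for the vector that agrees with $\vc{x}$ on $T$ and is zero elsewhere.
Call $\vc{x}$ \emph{$t$-sparse} when $\vc{x}=\vc{x}_{|T}$ for some $T$ with $|T|\le t$, and \emph{$(s,t)$-almost sparse} when $\nm{\vc{x}-\vc{x}_{|T}}<s$ for some such $T$.
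The unit vectors are denoted by $\vc{e}_1,\dots,\vc{e}_n$.
For real $a$, put $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

Colbourn, Horsley, and McLean \cite{CHM} used hash families to build large measurement matrices from small ones, and the construction was extended in \cite{CHS12}.
Colbourn, Horsley, and Syrotiuk \cite{CHS} then showed that recovery algorithms can be combined in the same way.
Their work culminates in a recovery theorem for almost sparse signals \cite[Theorem~8]{CHS}, which is the subject of this paper.\footnote{All numbering and all comments refer to the arXiv version \cite{CHS}. The text of the later journal article \cite{CHS18} has not been compared.}
Their proof, the only one known to us, sorts the signal terms and the error terms of each row according to sign.
It derives five relations among the resulting sums, and uses these to verify three claims, each by cases.

The proof given here needs none of this bookkeeping.
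It rests on the identity
\begin{equation}\label{eq:coord}
\nm{\vc{v}+\lambda\vc{e}_j}-\nm{\vc{v}-\lambda\vc{e}_j}=|v_j+\lambda|-|v_j-\lambda|=2v_j
\qquad\text{for }\lambda\ge|v_j|.
\end{equation}
Both norms on the left can be estimated from the outputs of the ingredient algorithms, and hence so can $v_j$, with the same accuracy.

Several of the ideas have antecedents.
That a row separating positive from negative coordinates preserves the $\ell_1$-norm is already used in \cite{CHS}, and the estimate that we obtain turns out to equal the one defined there.
Preservation of the $\ell_1$-norms of sparse vectors also underlies the expander methods of \cite{BGIKS}.
Extracting a coordinate by combining the sample of a signal with that of a unit vector is familiar from data streams.
Nelson, Nguyen, and Woodruff \cite[Theorem~1]{NNW} do so with inner products, and (\ref{eq:coord}) is an $\ell_1$ analogue of the polarization identity.
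Berinde and Indyk \cite{BI} use the $\ell_1$-norm of a residual sample, after a change in one coordinate, to guide an iterative algorithm.
Our contribution is the observation that (\ref{eq:coord}) reduces the whole error analysis of \cite{CHS} to the estimation of a norm.

Section~\ref{sec:hf} recalls the construction.
The proof consists of the two lemmas in Section~\ref{sec:norms} and a thresholding step in Section~\ref{sec:main}.
The remainder of Section~\ref{sec:noise} deals with the clause of the original statement that needs correction.
Section~\ref{sec:exact} revisits the theorems of \cite{CHS} on recovery without noise, and Section~\ref{sec:conclusion} concludes.

\section{Hash Families and Column Replacement}\label{sec:hf}

Let $\vc{k}=(k_1,\dots,k_m)$.
A \emph{hash family} is an $m\times n$ array $P=(p_{\rho j})$ whose row $\rho$ has entries in $\{1,\dots,k_\rho\}$.
A row \emph{separates} two sets of columns when none of its symbols occurs in both sets.
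The array is a \emph{distributing hash family} $\DHF(m;n,\vc{k},t+1,2)$ when every two disjoint nonempty sets of columns of total size $t+1$ are separated by some row.
In \cite[Theorem~8]{CHS} the same object is written as an $\SHF(m;n,\vc{k},\{\{\tau,t+1-\tau\}:1\le\tau\le t\})$.
As is implicit there, we take $1\le t<n$, so that the condition is not vacuous.

For $1\le\rho\le m$, let $A^\rho\in\R^{r_\rho\times k_\rho}$ be an \emph{ingredient} matrix.
Substituting column $p_{\rho j}$ of $A^\rho$ for each entry $p_{\rho j}$ of $P$ produces a matrix $B$ with $n$ columns, the \emph{column replacement} of $A^1,\dots,A^m$ into $P$.

Row $\rho$ defines a linear \emph{projection} $H_\rho:\R^n\to\R^{k_\rho}$, which adds up the coordinates that share a symbol:
\[
(H_\rho\vc{u})_\sigma=\sum_{j:\,p_{\rho j}=\sigma}u_j .
\]
The sample $\vc{y}=B\vc{x}$ therefore consists of the blocks $\vc{y}_\rho=A^\rho H_\rho\vc{x}$.
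Each $H_\rho$ sends $t$-sparse vectors to $t$-sparse vectors.
By the triangle inequality,
\begin{equation}\label{eq:contract}
\nm{H_\rho\vc{u}}\le\nm{\vc{u}},
\end{equation}
with equality when row $\rho$ separates the positive coordinates of $\vc{u}$ from the negative ones.

\section{Hash Families for Norms and Coordinates}\label{sec:norms}

In this section $P$ is a $\DHF(m;n,\vc{k},t+1,2)$.
We first recover norms from projections, and then coordinates from norms.

\medskip
\begin{lemma}\label{lem:norm}
Every $(t+1)$-sparse vector $\vc{u}\in\R^n$ satisfies $\max_\rho\nm{H_\rho\vc{u}}=\nm{\vc{u}}$.
\end{lemma}
\medskip

\begin{IEEEproof}
We need one row that gives equality in (\ref{eq:contract}).
Any row does so unless $\vc{u}$ has coordinates of both signs.
In that case, enlarge the sets of positive and of negative coordinates to disjoint sets of total size $t+1$, and take a row that separates them.
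\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:coord}
Suppose that $\vc{v}\in\R^n$ is $t$-sparse and that $\nm{\vc{z}_\rho-H_\rho\vc{v}}\le\delta$ for $1\le\rho\le m$.
Define
\begin{equation}\label{eq:estimate}
F(\vc{u})=\max_\rho\nm{\vc{z}_\rho+H_\rho\vc{u}}
\qquad\text{and}\qquad
\hat{x}_j=\tfrac12\bigl(F(\lambda\vc{e}_j)-F(-\lambda\vc{e}_j)\bigr),
\end{equation}
where $\lambda\ge F(\vc{0})+\delta$.
Then $|\hat{x}_j-v_j|\le\delta$ for $1\le j\le n$.
\end{lemma}
\medskip

\begin{IEEEproof}
Let $\vc{u}$ be $1$-sparse.
By the triangle inequality, $F(\vc{u})$ is within $\delta$ of $\max_\rho\nm{H_\rho(\vc{v}+\vc{u})}$, which equals $\nm{\vc{v}+\vc{u}}$ by Lemma~\ref{lem:norm}.
Taking $\vc{u}=\vc{0}$ gives $\lambda\ge\nm{\vc{v}}\ge|v_j|$.
Taking $\vc{u}=\pm\lambda\vc{e}_j$ and using (\ref{eq:coord}) then gives $|2\hat{x}_j-2v_j|\le2\delta$.
\end{IEEEproof}

\section{Recovery with Noise}\label{sec:noise}

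\subsection{Signal Recovery: The Error Bounds}\label{sec:main}

The next theorem has the hypotheses and constants of \cite[Theorem~8]{CHS}.
The second bound is stated there for $x^*_j>0$; we give it for both signs.

\medskip
\begin{theorem}\label{thm:main}
Suppose that $B$ is the column replacement of $A^1,\dots,A^m$ into a $\DHF(m;n,\vc{k},t+1,2)$.
Suppose that each $A^\rho$ has an algorithm $\mathcal{R}_\rho$ that, given $A^\rho\vc{w}$ with $\vc{w}$ $(s,t)$-almost sparse, outputs a vector at $\ell_1$-distance less than $\epsilon$ from $\vc{w}$.
Then from the sample $\vc{y}=B\vc{x}$ of any $(s,t)$-almost sparse signal $\vc{x}$, one can compute a $t$-sparse vector $\vc{x}^*$ such that, for $1\le j\le n$,
\[
|x_j|<2(s+\epsilon)\ \text{ if }x^*_j=0,
\qquad\text{and}\qquad
|x_j-x^*_j|<s+\epsilon\ \text{ if }x^*_j\ne0 .
\]
\end{theorem}
\medskip

\begin{IEEEproof}
Put $\eta=s+\epsilon$.
Let $\vc{z}_\rho$ be the output of $\mathcal{R}_\rho$ on $\vc{y}_\rho=A^\rho H_\rho\vc{x}$, and compute $\hat{x}_j$ from (\ref{eq:estimate}) with $\lambda=F(\vc{0})+\eta$.
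Set $x^*_j=\hat{x}_j$ if $|\hat{x}_j|>\eta$, and $x^*_j=0$ otherwise.

Let $T$ be any set of at most $t$ indices for which $\vc{v}=\vc{x}_{|T}$ satisfies $\nm{\vc{x}-\vc{v}}<s$.
By (\ref{eq:contract}), $H_\rho\vc{x}$ is at distance less than $s$ from the $t$-sparse vector $H_\rho\vc{v}$.
Hence $H_\rho\vc{x}$ is $(s,t)$-almost sparse, and so $\nm{\vc{z}_\rho-H_\rho\vc{v}}<\epsilon+s=\eta$.
Lemma~\ref{lem:coord}, with $\delta=\max_\rho\nm{\vc{z}_\rho-H_\rho\vc{v}}$, yields
\begin{equation}\label{eq:error}
|\hat{x}_j-v_j|<\eta\qquad\text{for }1\le j\le n.
\end{equation}
If $x^*_j\ne0$, then (\ref{eq:error}) forces $v_j\ne0$, so $j\in T$ and $|x_j-x^*_j|=|v_j-\hat{x}_j|<\eta$.
In particular, $\vc{x}^*$ is $t$-sparse.
If $x^*_j=0$, then either $j\in T$ and $|x_j|<|\hat{x}_j|+\eta\le2\eta$, or $j\notin T$ and $|x_j|<s$.
\end{IEEEproof}
\medskip

The shorter proof costs nothing in computation.
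Let $a_{\rho j}$ be the coordinate of $\vc{z}_\rho$ indexed by $p_{\rho j}$.
Because $\lambda\ge|a_{\rho j}|$, we have $\nm{\vc{z}_\rho\pm\lambda H_\rho\vc{e}_j}=\lambda+\nm{\vc{z}_\rho}-|a_{\rho j}|\pm a_{\rho j}$, and so
\[
\hat{x}_j=\max_\rho\bigl(\tfrac12\nm{\vc{z}_\rho}-a_{\rho j}^-\bigr)-\max_\rho\bigl(\tfrac12\nm{\vc{z}_\rho}-a_{\rho j}^+\bigr).
\]
Recovery thus takes one call to each $\mathcal{R}_\rho$ and $O(mn+\sum_\rho k_\rho)$ further operations.
In the notation of \cite{CHS}, the two maxima are $\frac{q}{2}+\ell(j)$ and $\frac{q}{2}-u(j)$, where $q=F(\vc{0})$.
A row with $\nm{\vc{z}_\rho}=q$ shows that one of $\ell(j)$ and $u(j)$ is zero, and then $\hat{x}_j$ is the other.
Consequently $\vc{x}^*$ is the very vector constructed in \cite{CHS}.

\subsection{Signal Recovery: Reproducing the Sample}\label{sec:consistent}

The statement of \cite[Theorem~8]{CHS} also asserts that $B\vc{x}^*=\vc{y}$.
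The proof there does not address this clause, and it is false in general.
Take $n=t+1$, let $P$ be the single row $(1,\dots,n)$, let $A^1$ be the identity matrix, and let $\mathcal{R}_1$ return its input.
The signal $\vc{x}=(s/2,\dots,s/2)$ is $(s,t)$-almost sparse.
But $B$ is the identity, so the only solution of $B\vc{x}^*=\vc{y}$ is $\vc{x}$ itself, which is not $t$-sparse.

The clause plainly requires that $\vc{y}$ be the sample of some $t$-sparse vector.
Whenever this is so, all of the original conclusions can be met at once.

\medskip
\begin{theorem}\label{thm:consistent}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $B\vc{x}'=\vc{y}$ for some $t$-sparse $\vc{x}'$.
Then $|x_j-x'_j|<s+\epsilon$ for $1\le j\le n$, and $\vc{x}'$ can be computed from $\vc{y}$.
\end{theorem}
\medskip

\begin{IEEEproof}
Choose $T$ as before and let $T'=\{j\notin T:x'_j\ne0\}$.
Write $\vc{x}-\vc{x}'=\vc{a}+\vc{b}+\vc{c}$, where the summands are the restrictions to $T$, to $T'$, and to the remaining indices.
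Then $\nm{\vc{c}}<s$, so the signals $2\vc{a}+\vc{c}$ and $-2\vc{b}-\vc{c}$ are $(s,t)$-almost sparse.
They differ by $2(\vc{x}-\vc{x}')$, and hence have the same sample.
By (\ref{eq:error}), the $j$th estimate computed from that sample is at distance less than $s+\epsilon$ from both $2a_j$ and $-2b_j$.
Thus $|a_j+b_j|<s+\epsilon$.
The bound follows, because $x_j-x'_j$ is either $a_j+b_j$ or $c_j$.

Two $t$-sparse vectors with the same sample under $A^\rho$ are at distance less than $2\epsilon$, by the guarantee on $\mathcal{R}_\rho$.
This remains true when both are multiplied by any scalar, so they are equal.
Hence $H_\rho\vc{x}'$ is the only $t$-sparse solution of $A^\rho\vc{z}=\vc{y}_\rho$, and it can be found by trying each support of size at most $t$.
Lemma~\ref{lem:coord} with $\delta=0$ now gives $\vc{x}'$.
\end{IEEEproof}
\medskip

The same procedure decides whether $\vc{x}'$ exists: check that every search succeeds, and that the output is $t$-sparse with sample $\vc{y}$.

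\section{Recovery without Noise}\label{sec:exact}

When the signal is $t$-sparse and the ingredient algorithms are exact, Lemma~\ref{lem:coord} with $\delta=0$ returns the signal.
Theorems 5--7 of \cite{CHS} give exact recovery under weaker assumptions on the hash family or on the ingredients.
Their proofs locate the support and then solve a linear system.
Here each coordinate is read off directly.

\subsection{Allowing Missing Entries}

Permit $P$ to contain an extra symbol $\circ$, for which column replacement substitutes a zero column.
Then $H_\rho\vc{e}_j=\vc{0}$ when $p_{\rho j}=\circ$, and still $\vc{y}_\rho=A^\rho H_\rho\vc{x}$.
Call $P$ \emph{$\{\tau,(t+1-\tau)^\circ\}$-separating} when any disjoint sets $C_1$ and $C_2$ of $\tau$ and $t+1-\tau$ columns, respectively, are separated by a row having no $\circ$ in $C_1$.

\medskip
\begin{theorem}\label{thm:missing} {\rm \cite[Theorems 5 and 6]{CHS}}
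Suppose that $B$ is the column replacement of $A^1,\dots,A^m$ into $P$, and that each $A^\rho$ has an algorithm that recovers all $t$-sparse vectors exactly.
A $t$-sparse signal $\vc{x}$ can be computed from $B\vc{x}$ if either
\begin{itemize}
\item[(a)] $\vc{x}$ is nonnegative and $P$ is $\{1,t^\circ\}$-separating, or
\item[(b)] $P$ is $\{\tau,(t+1-\tau)^\circ\}$-separating for $1\le\tau\le t$.
\end{itemize}
\end{theorem}
\medskip

\begin{IEEEproof}
The ingredient algorithms supply every $H_\rho\vc{x}$.
For (a), use the count-min rule \cite{CM}.
Whenever $p_{\rho j}\ne\circ$, coordinate $p_{\rho j}$ of $H_\rho\vc{x}$ is at least $x_j$.
Equality holds in the row obtained from $C_1=\{j\}$ and a set $C_2$ containing the rest of the support.
So $x_j$ is the least of these values.

For (b), replace the norm by $\varphi(\vc{u})=\sum_i u_i^+$, which also satisfies $\varphi(H_\rho\vc{u})\le\varphi(\vc{u})$.
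If $\vc{u}$ is $(t+1)$-sparse with at most $t$ positive coordinates, then $\max_\rho\varphi(H_\rho\vc{u})=\varphi(\vc{u})$.
This is trivial when no coordinate is positive; otherwise let $C_1$ consist of the positive coordinates and let $C_2$ contain the negative ones.
We can therefore compute $\lambda=\varphi(\vc{x})$, and then, by linearity of the projections, $\varphi(\vc{x}-\lambda\vc{e}_j)$.
Their difference is $x_j^+$.
The same computation for $-\vc{x}$ gives $x_j^-$.
\end{IEEEproof}

\subsection{Allowing Ingredients of Lower Sparsity}

Let $\vc{d}=(d_1,\dots,d_m)$.
A $\DHF(m;n,\vc{k},t+1,2)$ is \emph{$\vc{d}$-strengthening} when each required separation is made by some row $\rho$ having at most $d_\rho$ distinct symbols in the $t+1$ columns involved.
A matrix has \emph{$(\ell_1,d)$-recoverability} when each $d$-sparse vector has smaller $\ell_1$-norm than every other vector with the same sample.

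\medskip
\begin{theorem}\label{thm:strengthen} {\rm \cite[Theorem 7]{CHS}}
Suppose that $B$ is the column replacement of $A^1,\dots,A^m$ into a $\vc{d}$-strengthening $\DHF(m;n,\vc{k},t+1,2)$.
Suppose that each $A^\rho$ has $(\ell_1,d_\rho)$-recoverability, and has an algorithm that finds the $d_\rho$-sparse solution $\vc{z}_\rho$ of $A^\rho\vc{z}_\rho=\vc{y}_\rho$ or reports that there is none.
Then any $t$-sparse signal $\vc{x}$ can be computed from $\vc{y}=B\vc{x}$.
\end{theorem}
\medskip

\begin{IEEEproof}
For $1$-sparse $\vc{u}$, restrict the maximum defining $F(\vc{u})$ to those rows for which $\vc{z}_\rho$ exists and $\vc{z}_\rho+H_\rho\vc{u}$ is $d_\rho$-sparse.
In such a row, $\vc{z}_\rho+H_\rho\vc{u}$ has the same sample as $H_\rho(\vc{x}+\vc{u})$, so
\[
\nm{\vc{z}_\rho+H_\rho\vc{u}}\le\nm{H_\rho(\vc{x}+\vc{u})}\le\nm{\vc{x}+\vc{u}}.
\]
Take $t+1$ columns that include the supports of $\vc{x}$ and $\vc{u}$.
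Split them into two nonempty sets, on neither of which $\vc{x}+\vc{u}$ takes both signs.
Some row $\rho$ separates these sets using at most $d_\rho$ symbols.
Then $H_\rho\vc{x}$ and $H_\rho(\vc{x}+\vc{u})$ are $d_\rho$-sparse, so $\vc{z}_\rho=H_\rho\vc{x}$, the row takes part in the maximum, and both inequalities are equalities.
Thus $F(\vc{u})=\nm{\vc{x}+\vc{u}}$, and (\ref{eq:coord}) with $\lambda=F(\vc{0})$ gives each $x_j$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

A distributing hash family on $t+1$ columns determines the $\ell_1$-norm of each $(t+1)$-sparse vector as the largest norm of its projections.
The significant part of the signal occupies at most $t$ columns, which leaves one free to probe any chosen coordinate.
Because a maximum of norms changes by no more than the largest change in its arguments, the same formula serves with and without noise.
This gives the error bounds of \cite{CHS}, for the same algorithm, from identity (\ref{eq:coord}) and the triangle inequality.

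\end{document}
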